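# Amplifying Uniform Fourier Dependence via Nonlinear Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform Fourier dependence measure (UFDM) cannot increase under affine maps. We ask which other maps $f$ keep $\mathrm{UFDM}(f(X),Y)$ small whenever $\mathrm{UFDM}(X,Y)$ is small, and answer the question for inputs with a density. If the law of $X$ is fixed and $\mathrm{UFDM}(X,Y)\le\varepsilon$, then, as $\varepsilon\to0$, the largest possible value of $\mathrm{UFDM}(f(X),Y)$ tends exactly to the probability that $X$ lies outside all affine pieces of $f$. This limit is one for every non-affine analytic map and zero for every ReLU network. For ReLU networks with Gaussian input we find the sharp rate $\varepsilon\log^{\kappa}(1/\varepsilon)$ and identify the exponent $\kappa$. If the law of $X$ may vary, a zero–one law holds: every non-affine map raises UFDM from almost zero to almost one. Its proof also strengthens the Beurling–Helson theorem: for continuous non-affine $f$, the uniform distance from $e^{inf}$ to any ball centred at the origin of the Fourier–Stieltjes algebra tends to one along a set of integers of density one.

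**Keywords:** statistical dependence; characteristic functions; data processing; piecewise affine maps; Beurling–Helson theorem

## 1. Introduction

Dependence measures serve as test statistics [1,2] and as penalties that remove an unwanted attribute $Y$ from a learned representation $X$ [3]. In the second role the penalty becomes small but rarely zero, and the representation is then passed through further nonlinear maps. It therefore matters whether a small value stays small.

In this paper, we study this question for the uniform Fourier dependence measure of Daniušis, Juneja, Kuzma and Marcinkevičius [4], who proved that it is monotone under linear dimension reduction. Section 2 reviews related results. Section 3 states our theorems, Section 4 applies them to common feature maps, and Section 5 discusses their scope. All proofs are in Appendix A. Our contributions are the following:

- **Data processing for UFDM.** We compute the limiting amplification of UFDM by an arbitrary Borel map, both for a fixed input density (Theorem 1) and over all input densities (Theorem 2). For polyhedral maps we determine the rate (Theorem 4).
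- **Harmonic analysis.** We show that the Beurling–Helson theorem withstands uniform perturbations of any fixed size below one (Theorem 3). This threshold is optimal.

### 1.1. Uniform Fourier Dependence

For complex random variables, write $\mathrm{cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$. The measure of [4] is

$$\mathrm{UFDM}(X,Y)=\sup_{\alpha,\beta}\big|\mathrm{cov}(e^{i\alpha^TX},e^{i\beta^TY})\big|. \tag{1}$$

It lies in $[0,1]$ and vanishes exactly under independence. We call $Y$ a *sign* if it takes the values $\pm1$. In that case $e^{i\beta Y}=\cos\beta+iY\sin\beta$, so

$$\mathrm{UFDM}(X,Y)=\sup_\alpha|\mathrm{cov}(e^{i\alpha^TX},Y)|. \tag{2}$$

### 1.2. Fourier Norms

We write $|E|$ for Lebesgue measure, and $\mathbb T$ for the unit circle with its uniform probability measure $dz$. A *character* is a function $e^{i(a^Tx+b)}$ on $\mathbb R^d$, with the constant phase $b$ allowed. For $h\in L^1(\mathbb R^d)$, put

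$$\hat h(\alpha)=\int e^{i\alpha^Tx}h(x)\,dx,\qquad \|h\|_U=\sup_\alpha|\hat h(\alpha)|.$$

The Fourier–Stieltjes algebra $B$ consists of the functions $g(x)=\int e^{i\alpha^Tx}d\nu(\alpha)$, where $\nu$ is a finite complex measure. The norm $\|g\|_B$ is the total variation of $\nu$. This is a Banach algebra of continuous functions, in which characters have norm one [5]. Integrating Equation (1) against $\nu$ gives

$$|\mathrm{cov}(g(X),e^{i\beta^TY})|\le\|g\|_B\,\mathrm{UFDM}(X,Y). \tag{3}$$

## 2. Previous Work

**Other dependence measures.** Mutual information cannot increase under any measurable map [6]. The Hilbert–Schmidt independence criterion (HSIC) [1] can increase, but our question is easy for it when both marginals are fixed. With Gaussian kernels, HSIC tends to zero exactly when the joint law tends weakly to the product law. By Lusin's theorem, this convergence survives every Borel map of $X$. For UFDM, we know of no earlier treatment of the question beyond the affine case in [4].

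**Beurling–Helson theorem.** By duality, a linear inequality $\mathrm{UFDM}(f(X),Y)\le C\,\mathrm{UFDM}(X,Y)$ for all pairs amounts to a uniform bound on $\|e^{i\alpha^Tf}\|_B$. Beurling and Helson [7] showed that such a bound forces $f$ to be affine. Kahane conjectured that, for continuous circle maps, $\|e^{inf}\|_B=o(\log n)$ already suffices [8]. After progress by Lebedev [9], Konyagin and Shkredov [10], and Sanders [11], Ohrysko proved the conjecture in a recent preprint [12]. Lebedev and Olevskii [13] obtained piecewise affinity from bounded powers in algebras of $L^p$ multipliers.

These theorems concern the norm of $e^{inf}$ itself. A function of large norm can be uniformly close to one of small norm, so they leave room for a weaker inequality such as $\mathrm{UFDM}(f(X),Y)\le C\sqrt{\mathrm{UFDM}(X,Y)}$.

**Borrowed techniques.** Lemma A1 combines Kahane's fourth-moment averaging (see [9], Lemma 2) with a majority argument of Blum–Luby–Rubinfeld type [14]. Part 3 of Theorem 3 uses Drury's Riesz-product device [15]. Lemma A2 is a form of a theorem of Varchenko and Gelfand [16]. The upper bound in Theorem 4 is a smoothing argument in the tradition of Esseen [17], and similar logarithmic powers occur in the Lebesgue constants of polyhedra [18].

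### Motivation

Let $X\sim N(0,I_d)$, and let $Y$ be a sign with $\mathbb E[Y|X]=\cos\|X\|^2$. The Gaussian integral gives $|\mathbb Ee^{i(k\|X\|^2+\alpha^TX)}|\le(1+4k^2)^{-d/4}$. Hence

$$\mathrm{UFDM}(X,Y)\le2\cdot5^{-d/4},\qquad \mathrm{UFDM}(\|X\|^2,Y)\ge\tfrac12-\tfrac12\,17^{-d/4}-5^{-d/2}.$$

For $d=25$, one of the dimensions used in [4], the first value is below $10^{-4}$ and the second exceeds $0.49$. We want to know which maps allow such a jump, and how large it can be.

## 3. Main Results

Let $f$ be a Borel map from $\mathbb R^d$, or an open subset of it, to $\mathbb R^m$.

**Definition 1.** *An affine map $L$ is a **piece** of $f$ if $E_L=\{x:f(x)=L(x)\}$ has positive Lebesgue measure. The **non-affine set** $N_f$ consists of the points of the domain that lie in no such $E_L$.*

Distinct affine maps agree only on a null set. Thus there are at most countably many pieces, and $N_f$ is Borel.

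### 3.1. Fixed Input Law

For a law $\mu$ on $\mathbb R^d$, define

$$\omega_{f,\mu}(\varepsilon)=\sup\{\mathrm{UFDM}(f(X),Y):X\sim\mu,\ \mathrm{UFDM}(X,Y)\le\varepsilon\}, \tag{4}$$

where $Y$ may have any dimension.

**Theorem 1.** *For every Borel map $f:\mathbb R^d\to\mathbb R^m$ and every law $\mu$ with a density,*

$$\lim_{\varepsilon\downarrow0}\omega_{f,\mu}(\varepsilon)=\mu(N_f).$$

*The limit is the same if $Y$ is required to be a scalar standard normal variable.*

**Proof.** See Appendix A.1. □

**Interpretation via activation functions.** A map preserves small UFDM exactly when countably many affine pieces describe it $\mu$-almost everywhere. Smoothness and invertibility give no protection. For instance, there are standard normal variables $X,Y$ with $\mathrm{UFDM}(X,Y)$ arbitrarily close to zero and $\mathrm{UFDM}(\tanh X,Y)$ arbitrarily close to one.

### 3.2. Arbitrary Input Law

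From now on, $\Omega\subseteq\mathbb R^d$ is nonempty, open and connected.

**Theorem 2.** *For a Borel map $f:\Omega\to\mathbb R^m$, exactly one of the following holds:*

1. *The map $f$ equals an affine map almost everywhere, and $\mathrm{UFDM}(f(X),Y)\le\mathrm{UFDM}(X,Y)$ whenever $X$ has a density on $\Omega$.*
2. *For every $\varepsilon>0$, there are a vector $X$ with a smooth density compactly supported in $\Omega$ and a fair sign $Y$ such that*
$$\mathrm{UFDM}(X,Y)\le\varepsilon,\qquad\mathrm{UFDM}(f(X),Y)\ge1-\varepsilon.$$

**Proof.** See Appendix A.2. □

The monotonicity property of [4] therefore has no distribution-free extension, however weak, to even one non-affine map.

The same argument gives a statement in harmonic analysis. For real-valued $f$ and $M>0$, put

$$D_M(\lambda)=\inf\{\|e^{i\lambda f}-g\|_{L^\infty(\Omega)}:\|g\|_B\le M\}.$$

The choice $g=0$ shows that $D_M(\lambda)\le1$.

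**Theorem 3.** *The following statements hold:*

1. *If $f:\Omega\to\mathbb R$ is Borel and not almost everywhere equal to an affine function, then $\sup_{\lambda\in\mathbb R}D_M(\lambda)=1$ for every $M$.*
2. *If $f$ is also continuous, then $R^{-1}\sum_{n=1}^RD_M(n)\to1$ for every $M$.*
3. *The average in Part 2 cannot be replaced by a limit. For every $\delta>0$, there are $M$ and a continuous non-affine $f$ on $(0,1)$ with $\liminf_nD_M(n)\le\delta$.*

**Proof.** See Appendix A.3. □

**Remark on the classical theorem.** The Beurling–Helson theorem says that $D_M$ is positive somewhere. Theorem 3 says that it approaches its largest possible value. For continuous $f$ and most $n$, no function of norm at most $M$ approximates $e^{inf}$ appreciably better than zero does. Circle maps are covered by lifting them to $\Omega=\mathbb R$.

### 3.3. Sharp Rates for Polyhedral Maps

Call $f$ *polyhedral* if it is affine on each open cell of a finite hyperplane arrangement. ReLU networks and decision trees are polyhedral.

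**Definition 2.** *The **order** $\kappa(f)$ is the least $k$ such that, for every piece $L$, the function $\mathbf 1_{E_L}$ is almost everywhere a linear combination of indicators of intersections of at most $k$ half-spaces.*

**Theorem 4.** *Let $f$ be polyhedral and not almost everywhere affine. Suppose that $X\sim\mu$ has a finite mean and a density locally bounded away from zero, and that $a^TX$ has a bounded density for every $a\ne0$. Then $1\le\kappa(f)\le d$, and there are $c,C>0$, depending on $f$ and $\mu$, such that for all small $\varepsilon$,*

$$c\,\varepsilon\log^{\kappa(f)}(1/\varepsilon)\le\omega_{f,\mu}(\varepsilon)\le C\,\varepsilon\log^{\kappa(f)}(1/\varepsilon).$$

**Proof.** See Appendix A.4. □

## 4. Examples

**Table 1.** Worst-case UFDM after a feature map, for $\mu=N(0,I_d)$.

| Map $f$ | $\omega_{f,\mu}(\varepsilon)$ as $\varepsilon\downarrow0$ |
|---|---|
| Affine | at most $\varepsilon$ |
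| $\mathrm{ReLU}(Wx+b)$ with $\operatorname{rank}W=r\ge1$ | of order $\varepsilon\log^r(1/\varepsilon)$ |
| $\max_jx_j$ with $d\ge2$ | of order $\varepsilon\log^{d-1}(1/\varepsilon)$ |
| ReLU network of any depth | $O(\varepsilon\log^d(1/\varepsilon))$ |
| Coordinatewise ELU | tends to $1-2^{-d}$ |
| Non-affine tanh, softplus or GELU network | equals $1$ for every $\varepsilon>0$ |

**Polyhedral maps.** For a ReLU layer, the sets $E_L$ are the activation cells, up to null sets. They depend on $r$ linear coordinates, so $\kappa\le r$. An intersection of $r$ activation half-spaces with independent normals is a union of cells and has order $r$ in the sense of Lemma A2. Hence $\kappa=r$. For the maximum, each $E_L$ is an intersection of $d-1$ half-spaces with independent normals.

**Curved maps.** The ELU equals $s$ for $s>0$ and $e^s-1$ otherwise, so its only piece is carried by the positive orthant. A non-affine analytic map has no pieces, because $f-L$ vanishes only on a null set.

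## 5. Conclusions

**Results.** A small UFDM is preserved uniformly over input densities only by affine maps. For a fixed density, it is preserved exactly by the countably piecewise affine maps, and the limiting failure of any other map equals $\mu(N_f)$. A small UFDM penalty alone therefore does not certify that later nonlinear features are nearly independent of the penalised attribute.

**Limitations.** Our results concern the population measure with unrestricted frequencies. The frequencies used in the proofs may exceed the truncation radius of a given estimator. The constants in Theorem 4 are not uniform over networks. Theorem 3 gives no rate in $n$, so it does not recover the logarithmic norm growth proved in [12].

**Future work.** It remains to find how fast $M$ may grow with $n$ in Theorem 3. The analogue of Theorem 1 for singular input laws is also open.

## Appendix A

We use the Fejér kernel on $\mathbb T$,

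$$P_K(z)=\sum_{|k|\le K}\Big(1-\frac{|k|}{K+1}\Big)z^k.$$

It is nonnegative with mean one, its nonconstant coefficients sum to $K$, and $\eta_K:=\int P_K(z)|z-1|\,dz\to0$. We also use three standard facts.

- **(F1)** Distinct characters agree only on a null set.
- **(F2)** A bounded sequence in $B$ has a subsequence converging weak* in $L^\infty$ to an element of $B$. This follows from the Banach–Alaoglu theorem for the representing measures.
- **(F3)** If $\zeta$ is a nonconstant character and $\Phi\in C(\mathbb T)$, then $\Phi(\zeta^n)\to\int\Phi\,dz$ weak* in $L^\infty$. This follows from the Riemann–Lebesgue lemma and polynomial approximation.

### Appendix A.1. Proof of Theorem 1

**Lemma A1.** *Let $u:\mathbb R^d\to\mathbb T$ and $N\subseteq\mathbb R^d$ be measurable, with $|N\cap\{u=\chi\}|=0$ for every character $\chi$. If $h\in L^1$ vanishes outside $N$, then for every integer $k\ge1$,*

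$$\frac1R\sum_{n=1}^R\|u^{nk}h\|_U\to0.$$

**Proof.** The terms are nonnegative, so it suffices to treat $k=1$. Since $\|\cdot\|_U\le\|\cdot\|_1$, we may assume that $h$ is bounded with bounded support. For $g=u^nh$ and a constant $C$ independent of $n$,

$$\|g\|_U^4\le\|g*g\|_1^2\le C\|g*g\|_2^2=C\iiint g(x)g(y)\overline{g(t)g(x+y-t)}\,dx\,dy\,dt.$$

The average of the integrand over $n\le R$ tends to zero unless

$$u(x)u(y)=u(t)u(x+y-t).$$

By dominated convergence and Hölder's inequality, it is enough to show that the triples satisfying this equation with $x\in N$ form a null set.

Suppose they do not. Fixing a suitable $t$ gives a set $S\subseteq N\times\mathbb R^d$ of positive measure on which $u(x)u(y)$ depends only on $x+y$. Let $(x_0,y_0)$ be a density point of $S$. Put $u_1(x)=u(x_0+\sigma x)$ and $u_2(y)=u(y_0+\sigma y)$, and rescale $S$ and $N$ accordingly. With $Q_r=(-r,r)^d$, choose $\sigma$ so small that $|(Q_2\times Q_2)\setminus S|\le1/4$.

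Fix $v\in Q_1$. For $(x,y)\in Q_1\times Q_1$ outside a set of measure at most $1/2$, both $(x+v,y)$ and $(x,y+v)$ lie in $S$. For these pairs, $u_1(x+v)u_2(y)=u_1(x)u_2(y+v)$. Since $|Q_1|\ge2$, a suitable $y$ gives $c(v)\in\mathbb T$ such that

$$u_1(x+v)=c(v)u_1(x) \tag{A1}$$

for all $x\in Q_1$ outside a set of measure at most $1/4$.

Let $v,v'\in Q_{1/2}$. As $|Q_{1/2}|=1$, some $x\in Q_{1/2}$ satisfies Equation (A1) for all three pairs $(x,v)$, $(x+v,v')$ and $(x,v+v')$. Hence $c(v+v')=c(v)c(v')$. Continuity of translations in $L^1_{\rm loc}$ gives $c(v)\to1$ as $v\to0$. Thus $c$ is a continuous local homomorphism, and $c(v)=e^{ia^Tv}$ on $Q_{1/2}$ for some $a$.

By Fubini's theorem, some $x\in Q_1$ satisfies Equation (A1) for all $v\in Q_{1/2}$ outside a set of measure at most $1/8$. Also $|Q_2\setminus N|\le1/16$. Therefore $u_1$ equals a character on a subset of $N$ of positive measure, a contradiction. □

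**Proof of Theorem 1.** Write $N=N_f$, and let $p$ be the density of $\mu$.

*Step 1. Upper bound.* Fix $\delta>0$. Choose pieces $L_1,\dots,L_r$ whose sets cover $N^c$ up to $\mu$-measure $\delta$. Choose $g_0,\dots,g_r\in C_c^\infty\subset B$ with

$$\|\mathbf 1_N-g_0\|_{L^1(\mu)}\le\delta,\qquad\sum_{j=1}^r\|\mathbf 1_{E_{L_j}}-g_j\|_{L^1(\mu)}\le\delta,$$

and put $M=\sum_{j=0}^r\|g_j\|_B$.

Suppose $\mathrm{UFDM}(X,Y)\le\varepsilon$, and write $V=e^{i\beta^TY}$ and $v=\mathbb EV$. The function $\mathbf 1_{N^c}e^{i\alpha^Tf}$ is within $2\delta$ in $L^1(\mu)$ of $\sum_{j\ge1}g_je^{i\alpha^TL_j}$, whose $B$-norm is at most $M$ for every $\alpha$. Equation (3) and $|V-v|\le2$ give

$$|\mathbb E\,\mathbf 1_{N^c}(X)e^{i\alpha^Tf(X)}(V-v)|\le M\varepsilon+4\delta,\qquad|\mathbb E\,\mathbf 1_N(X)(V-v)|\le M\varepsilon+2\delta.$$

Since $|V-v|^2=1-|v|^2-2\Re(\bar v(V-v))$, we have

$$|V-v|\le\tfrac12(1+|V-v|^2)\le1-\Re(\bar v(V-v)).$$

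Thus $\mathbb E\,\mathbf 1_N(X)|V-v|\le\mu(N)+M\varepsilon+2\delta$. Adding the contributions of $N$ and $N^c$ yields

$$\omega_{f,\mu}(\varepsilon)\le\mu(N)+2M\varepsilon+6\delta.$$

Now let $\varepsilon\to0$ and then $\delta\to0$.

*Step 2. Reduction to one output coordinate.* Put $a_s=(1,s,\dots,s^{m-1})^T$. We claim that for some $s\in\mathbb R$, the function $a_s^Tf$ is affine on no subset of $N$ of positive measure.

Otherwise, each $s$ has such a subset. There are uncountably many $s$, so for some ball and some $\tau>0$, infinitely many of these subsets meet the ball in measure at least $\tau$. Then some $m$ of them intersect in positive measure, since otherwise their measures inside the ball would have a finite sum. The corresponding $m$ vectors $a_s$ are linearly independent. Hence $f$ is affine on this intersection, contrary to the definition of $N$.

For the chosen $s$, put $u=e^{ia_s^Tf}$. Each set $\{u=\chi\}$ is a countable union of sets on which $a_s^Tf$ is affine, so Lemma A1 applies. Given $K$ and $\delta>0$, there is therefore a power $w=u^n$ with

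$$\|\mathbf 1_Nw^kp\|_U\le\delta\qquad(0<|k|\le K).$$

*Step 3. Lower bound.* Given $X=x$, draw $Z\in\mathbb T$ with density $z\mapsto P_K(w(x)z)$ if $x\in N$, and uniformly otherwise. For measurable $\psi$ with $|\psi|\le1$,

$$\mathbb E[\psi(Z)|X]=\int\psi\,dz+\mathbf 1_N(X)\sum_{0<|k|\le K}c_kw(X)^k,\qquad|c_k|\le1.$$

Consequently,

$$\Big|\mathbb E\psi(Z)-\int\psi\,dz\Big|\le2K\delta,\qquad|\mathrm{cov}(e^{i\alpha^TX},\psi(Z))|\le4K\delta. \tag{A2}$$

On the other hand, $\mathbb E[w(X)Z]=\frac K{K+1}\mu(N)$.

Write $Z=e^{i\Theta}$ with $\Theta\in[0,2\pi)$. Let $G$ be an independent standard normal variable, and set

$$Y_t=\frac{2\pi\lfloor tG/2\pi\rfloor+\Theta}{t}.$$

Given $G$, this is a function of $Z$, and $e^{itY_t}=Z$. Hence

$$\mathrm{UFDM}(X,Y_t)\le4K\delta,\qquad\mathrm{UFDM}(f(X),Y_t)\ge\tfrac K{K+1}\mu(N)-2K\delta.$$

If $\Theta$ were uniform, the law of $Y_t$ would tend to $N(0,1)$ in total variation as $t\to\infty$. By Equation (A2), the law of $\Theta$ is within $K\delta$ of uniform. For large $t$, maximal coupling thus gives a standard normal $Y$ with $\Pr(Y\ne Y_t)\le2K\delta$. Replacing $Y_t$ by $Y$ changes each UFDM by at most $8K\delta$. Letting $\delta\to0$ and then $K\to\infty$ completes the proof. □

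### Appendix A.2. Proof of Theorem 2

For measurable $w:\Omega\to\mathbb T$, define

$$q_K(w)=\inf_p\ \max_{1\le k\le K,\ k\text{ odd}}\|w^kp\|_U,$$

where $p$ ranges over probability densities on $\Omega$.

**Proposition A1.** *Let $f:\Omega\to\mathbb R$ be Borel and not almost everywhere affine, and let $K\ge1$.*

*(a) We have $\inf_\lambda q_K(e^{i\lambda f})=0$.*

*(b) If $f$ is continuous, then $R^{-1}\sum_{n\le R}q_K(e^{inf})\to0$.*

**Proof.** In case (b), take $\lambda=1$. In case (a), choose $\lambda\ne0$ such that $\lambda b\notin2\pi\mathbb Q$ whenever two pieces of $f$ differ by a nonzero constant $b$. This excludes only countably many values. Put $u=e^{i\lambda f}$.

Suppose the assertion fails. Then there are $c>0$ and a set $I\subseteq\mathbb N$ of positive upper density such that $q_K(u^n)\ge c$ for $n\in I$. In case (a), we may take $I=\mathbb N$.

We will show that $u=e^{i\ell}$ almost everywhere for a single affine function $\ell$. Then $\lambda f-\ell\in2\pi\mathbb Z$ almost everywhere. This difference is almost everywhere constant, by the choice of $\lambda$ in case (a) and by continuity in case (b). That contradicts the hypothesis on $f$.

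*Step 1. Duality.* Fix $n\in I$. As $p$ varies, the tuples $(\widehat{u^{nk}p})_k$, indexed by odd $k\le K$, form a convex subset of a product of copies of $C_0(\mathbb R^d)$. This set misses the open ball of radius $c$ in the maximum norm. The Hahn–Banach and Riesz representation theorems give $g_{n,k}\in B$ with $\sum_k\|g_{n,k}\|_B\le1$ and

$$\Re\sum_k\int g_{n,k}u^{nk}p\ge c\quad\text{for every density }p.$$

Put $G_n(x,z)=\Re\sum_kg_{n,k}(x)z^k$ for $z\in\mathbb T$. Then

$$G_n(x,u(x)^n)\ge c\quad\text{for almost every }x\in\Omega. \tag{A3}$$

The function $G_n$ is odd and $K$-Lipschitz in $z$, so

$$G_n(x,z)+G_n(x,z')\le K|z+z'|. \tag{A4}$$

For every character $\chi$, the function $x\mapsto G_n(x,\chi(x)^n)$ lies in the unit ball of $B$.

*Step 2. Characters describe $u$ almost everywhere.* Let $\mathcal C$ be the set of characters $\chi$ for which $E_\chi=\{x\in\Omega:u(x)=\chi(x)\}$ has positive measure. It is countable by (F1), and each of its elements equals $e^{i\lambda L}$ for a piece $L$ of $f$.

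The set $\Omega\setminus\bigcup_{\mathcal C}E_\chi$ is null. Otherwise, extend $u$ by $1$ outside $\Omega$ and apply Lemma A1 to a density on this set. The averages of $q_K(u^n)$ would then tend to zero, contrary to the choice of $I$.

Let $F_\chi$ be the support in $\Omega$ of the measure $\mathbf 1_{E_\chi}dx$. These sets are relatively closed and cover almost all of $\Omega$. A continuous function that is at least $c$ almost everywhere on $E_\chi$ is at least $c$ everywhere on $F_\chi$.

*Step 3. The sets $F_\chi$ are disjoint.* Suppose $x_0\in F_\chi\cap F_{\chi'}$ with $\chi\ne\chi'$, and put $\zeta=\chi'/\chi$.

First let $\zeta$ be constant. In case (b), continuity gives $\chi(x_0)=u(x_0)=\chi'(x_0)$, so $\chi=\chi'$, a contradiction. In case (a), $\zeta$ is not a root of unity, by the choice of $\lambda$. Equations (A3) and (A4) give $2c\le K|1+\zeta^n|$ for every $n$. This is impossible, because the powers of $\zeta$ are dense in $\mathbb T$.

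Now let $\zeta$ be nonconstant. Choose $J$ with $K\eta_J<2c$, and put $W_n=P_J(-\zeta^n)\ge0$. The sequences

$$W_nG_n(\cdot,\chi^n)\qquad\text{and}\qquad W_nG_n(\cdot,\chi'^{\,n})$$

are bounded in $B$. By (F2), they have continuous weak* limits $H$ and $H'$ along a subsequence of $I$. By (F3), $W_n\to1$ and $W_n|1+\zeta^n|\to\eta_J$ weak*.

Equation (A3) now gives $H\ge c$ on $F_\chi$ and $H'\ge c$ on $F_{\chi'}$. Equation (A4) gives $H+H'\le K\eta_J$ everywhere. At $x_0$ we obtain $2c\le K\eta_J$, again a contradiction.

*Step 4. The sets $F_\chi$ have neighbourhoods with bounded overlap.* Choose $\tau>0$ and $R_j\to\infty$ such that $I_j=I\cap[1,R_j]$ has at least $\tau R_j$ elements. By (F2) and a diagonal argument, we may assume that for each $\chi\in\mathcal C$,

$$\frac1{\#I_j}\sum_{n\in I_j}G_n(\cdot,\chi^n)\to H_\chi\in B\quad\text{weak*}.$$

By Equation (A3), the open set $U_\chi=\{x\in\Omega:H_\chi(x)>c/2\}$ contains $F_\chi$.

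For a finite set $\Lambda\subseteq\mathcal C$, we have

$$\Big|\sum_{\chi\in\Lambda}G_n(x,\chi(x)^n)\Big|^2\le\sum_{k=1}^K\Big|\sum_{\chi\in\Lambda}\chi(x)^{nk}\Big|^2.$$

The average of the right side over $n\le R$ tends to the number of triples $(k,\chi,\chi')$ with $\chi(x)^k=\chi'(x)^k$. For almost every $x$, by (F1), this equality forces $\chi'/\chi$ to be a constant $k$th root of unity. The number of triples is then at most $K^2\#\Lambda$.

The Cauchy–Schwarz inequality and Fatou's lemma, applied to these uniformly bounded averages, give

$$\sum_{\chi\in\Lambda}H_\chi\le K\sqrt{\#\Lambda/\tau}.$$

This holds almost everywhere, and hence everywhere by continuity. Thus no point lies in more than $4K^2/(\tau c^2)$ of the sets $U_\chi$.

*Step 5. Connectedness.* Let $S=\Omega\setminus\bigcup_\chi\operatorname{int}F_\chi$, and suppose $S\ne\emptyset$. By Step 4, we can choose $x_0\in S$ for which $\Lambda=\{\chi:x_0\in U_\chi\}$ has maximal size. Let $V\subseteq\Omega$ be an open ball around $x_0$ contained in every $U_\chi$ with $\chi\in\Lambda$.

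Suppose $F_\chi$ meets $V$. It does not contain $V$, because $x_0\in S$. It therefore has a boundary point $x_1\in V$. Step 3 shows that $x_1\in S$. Moreover, $x_1\in U_{\chi'}$ for all $\chi'\in\Lambda\cup\{\chi\}$, so maximality gives $\chi\in\Lambda$.

Thus only finitely many sets $F_\chi$ meet $V$. They are closed and cover almost all of $V$, so they cover $V$. Since they are disjoint and $V$ is connected, one of them contains $V$. This contradicts $x_0\in S$.

Hence $S=\emptyset$, and the disjoint open sets $\operatorname{int}F_\chi$ cover $\Omega$. By connectedness, one $F_\chi$ equals $\Omega$. Steps 2 and 3 then give $u=\chi$ almost everywhere. □

**Proof of Theorem 2.** The inequality in Alternative 1 follows from Equation (1), and it excludes Alternative 2.

Suppose that some coordinate $f_j$ is not almost everywhere affine. Fix $K$ and $\delta>0$. Proposition A1(a) gives $w=e^{i\lambda f_j}$ and a density $p$ on $\Omega$ with $\|w^kp\|_U\le\delta$ for all odd $k$ with $|k|\le K$.

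For $z\in\mathbb T$, put $p_\pm=p\,P_K(\pm zw)$. The even harmonics cancel in the difference, so

$$\|p_+-p_-\|_U\le2K\delta.$$

Define

$$a(z)=\int(p_++p_-),\qquad b(z)=\int\big(p_+|zw-1|+p_-|zw+1|\big).$$

Their means over $z$ are $2$ and $2\eta_K$. Hence some $z$ satisfies $a(z)\ge1+b(z)/(2\eta_K)$. In particular, $a(z)\ge1$ and $b(z)\le2\eta_Ka(z)$.

For this $z$, let $\Pr(X\in dx,Y=\pm1)=p_\pm(x)\,dx/a(z)$. Then

$$\sup_\alpha|\mathbb EYe^{i\alpha^TX}|\le2K\delta,\qquad\mathbb E|zw(X)-Y|\le2\eta_K.$$

In particular $|\mathbb EY|\le2K\delta$, and Equation (2) gives

$$\mathrm{UFDM}(X,Y)\le4K\delta,\qquad\mathrm{UFDM}(f(X),Y)\ge1-2\eta_K-2K\delta.$$

Both values are Lipschitz in the total variation of the joint law, with an absolute constant. At a cost of $O(K\delta)$, we may therefore make $Y$ fair and both conditional densities smooth with compact support in $\Omega$. Take $K$ large and then $\delta$ small. □

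### Appendix A.3. Proof of Theorem 3

*Parts 1 and 2.* Let $w=e^{i\lambda f}$, $\|g\|_B\le M$ and $D=\|w-g\|_{L^\infty(\Omega)}$. Then $\Re(\bar gw)\ge1-D$ almost everywhere on $\Omega$. For every density $p$ on $\Omega$,

$$1-D\le\Big|\int\bar gwp\Big|\le M\|wp\|_U.$$

Thus $D_M(\lambda)\ge1-Mq_1(e^{i\lambda f})$, and Proposition A1 applies.

*Part 3.* Choose $r\in(0,1/2]$ with $2r^2\le\delta$. Put $\rho(s)=\min\{1,\max\{0,s\}\}$ and $b=e^{2\pi i\rho}-1$. The function $b$ is Lipschitz and supported in $[0,1]$, so $\hat b\in L^1$. Set $M=2+\|b\|_B/r$.

Take rationally independent points $x_1,\dots,x_n\in(0,1)$. For $v\in\{-1,0,1\}^n$, the numbers $y_v=\sum_jv_jx_j$ are distinct. Define a staircase function and an approximant by

$$F(x)=\frac{2\pi}n\sum_j\rho\Big(\frac{x-x_j}\sigma\Big),\qquad g(x)=1+\sum_{v:\,\sum v_j=1}r^{\|v\|_1-1}\,b\Big(\frac{x-y_v}\sigma\Big).$$

For small $\sigma$, the bumps have disjoint supports. The constant $1$ and the terms with $\|v\|_1=1$ sum to $e^{inF}$. All other terms have $\|v\|_1\ge3$. Hence $|g-e^{inF}|\le2r^2$.

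The sum $T(\alpha)=\sum_{\sum v_j=1}r^{\|v\|_1}e^{i\alpha y_v}$ is the first Fourier coefficient in $\theta$ of the nonnegative function

$$\prod_j\big(1+2r\cos(\alpha x_j+\theta)\big).$$

It is therefore bounded in modulus by the zeroth coefficient $T_0(\alpha)$, a trigonometric polynomial with constant term $1$. By the Riemann–Lebesgue lemma,

$$\|g-1\|_B\le\frac1{2\pi r}\int|\hat b(\alpha)|\,T_0(\alpha/\sigma)\,d\alpha\longrightarrow\frac{\|b\|_B}r\qquad(\sigma\to0).$$

Thus $\|g\|_B\le M$ for small $\sigma$.

Such staircases, with $n$ arbitrarily large, uniformly approximate every continuous nondecreasing function on $[0,1]$ that runs from $0$ to $2\pi$. Start with a staircase $F_1$ having $n_1=1$ step and lying at distance more than $1$ from $2\pi x$. Choose further staircases $F_j$, with increasing step counts $n_j$, such that

$$\|F_{j+1}-F_j\|_\infty\le4^{-j}/n_j.$$

Their limit $f$ is continuous, runs from $0$ to $2\pi$, and differs from $2\pi x$. It is therefore non-affine. Since $n_j\|f-F_j\|_\infty\to0$, we obtain $D_M(n_j)\le\delta+o(1)$. □

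### Appendix A.4. Proof of Theorem 4

Let $F$ be constant on the cells of a finite hyperplane arrangement $\mathcal H$. We identify functions that agree almost everywhere. The jump $J_HF$ across a hyperplane $H$ is the difference of the two one-sided values. It is a function of the same kind on $H$.

For a chain of affine subspaces $H_1\supset\dots\supset H_k$, where $H_j$ has codimension $j$, we can form the iterated jump $J_{H_k}\cdots J_{H_1}F$. Let $\operatorname{ord}F$ be the largest $k\ge0$ for which some iterated jump is nonzero, and put $\operatorname{ord}0=-1$. Clearly $\operatorname{ord}F\le d$.

**Lemma A2** (cf. [16]). *We have $\operatorname{ord}F\le k$ if and only if $F$ is a linear combination of products of at most $k$ half-space indicators.*

**Proof.** A jump of such a product is zero or, up to sign, a product of at most $k-1$ half-space indicators on $H$. This proves sufficiency.

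For necessity, we use induction on $\#\mathcal H$, in all dimensions at once, and show that half-spaces bounded by members of $\mathcal H$ suffice. The cases $k<0$ and $\mathcal H=\emptyset$ are trivial.

Choose $H\in\mathcal H$, with positive side $H^+$. The jump $J_HF$ has order at most $k-1$, and it is constant on the cells cut out on $H$ by $\mathcal H\setminus\{H\}$. By induction, it is the restriction to $H$ of a combination $G$ of products of at most $k-1$ half-space indicators from $\mathcal H\setminus\{H\}$.

The function $F-\mathbf 1_{H^+}G$ has order at most $k$ and no jump across $H$. It is therefore constant on the cells of $\mathcal H\setminus\{H\}$, and the induction hypothesis applies to it. □

**Proof of Theorem 4.** Lemma A2 gives $k:=\kappa(f)=\max_L\operatorname{ord}\mathbf 1_{E_L}\le d$. Since $f$ has at least two pieces, $k\ge1$.

*Step 1. Upper bound.* Put $\psi=\varepsilon^{-1}\mathbf 1_{[0,\varepsilon]}*\mathbf 1_{[0,1/\varepsilon]}$. This function takes values in $[0,1]$, vanishes on $(-\infty,0]$, and equals $1$ on $[\varepsilon,1/\varepsilon]$. Also,

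$$|\hat\psi(t)|\le\min\Big\{\frac1\varepsilon,\frac2{|t|},\frac4{\varepsilon t^2}\Big\},$$

so $\|\psi\|_B=O(\log(1/\varepsilon))$. For each nonconstant affine function $\ell$, we have $\|\psi\circ\ell\|_B\le\|\psi\|_B$, and the assumptions on $X$ give

$$\Pr\big(\psi(\ell(X))\ne\mathbf 1\{\ell(X)>0\}\big)=O(\varepsilon).$$

The function $e^{i\alpha^Tf}=\sum_L\mathbf 1_{E_L}e^{i\alpha^TL}$ is a finite linear combination of terms

$$e^{i\alpha^TL}\prod_j\mathbf 1\{\ell_j>0\},$$

each with at most $k$ indicator factors. The coefficients and the functions $\ell_j$ do not depend on $\alpha$. Replacing each indicator by $\psi\circ\ell_j$ changes the covariance with $e^{i\beta^TY}$ by $O(\varepsilon)$. Equation (3) bounds the resulting covariance by $O(\varepsilon\log^k(1/\varepsilon))$.

*Step 2. Coordinates at a corner.* Choose a piece $L$ such that $F=\mathbf 1_{E_L}$ has a nonzero iterated jump along a chain $H_1\supset\dots\supset H_k$. Place the origin at a point of $H_k$ where this jump is nonzero, avoiding all members of $\mathcal H$ that do not contain $H_k$. Choose volume-preserving affine coordinates $(y,y')\in\mathbb R^k\times\mathbb R^{d-k}$ with $H_j=\{y_1=\dots=y_j=0\}$.

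Each member of $\mathcal H$ either misses the origin or has an equation $\sum_ja_jy_j=0$. For small $\rho\in(0,1)$, consider

$$Q=\{0<|y_j|\le\rho|y_{j+1}|\ (j<k),\quad0<|y_k|\le\rho,\quad\|y'\|\le\rho\}.$$

The hyperplanes of the first kind miss a ball containing $Q$. For those of the second kind, the sign of $\sum_ja_jy_j$ on $Q$ is the sign of its last nonzero term. Thus, on $Q$, the function $F$ takes a value $F_s$ that depends only on $s=(\operatorname{sgn}y_1,\dots,\operatorname{sgn}y_k)$. Up to sign, the iterated jump at the origin is

$$\sum_{s\in\{\pm1\}^k}s_1\cdots s_kF_s\ne0. \tag{A5}$$

*Step 3. A test function.* For $0<r<\rho$, put

$$h(y,y')=\mathbf 1\{\|y'\|\le\rho\}\prod_{j=1}^k\frac{\mathbf 1\{r^{2(k-j)+2}\le|y_j|\le r^{2(k-j)+1}\}}{y_j}.$$

Its support lies in $Q$. The integrals $\int_a^b\sin(ty)\,dy/y$ are bounded uniformly in $a,b,t$. Together with Equation (A5), this gives constants $C_1,c_1>0$, independent of $r$, such that

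$$\|h\|_U\le C_1,\qquad|h|\le r^{-k(k+1)},\qquad\Big|\int hF\Big|=c_1\log^k(1/r).$$

*Step 4. Lower bound.* Let the density of $\mu$ satisfy $p\ge p_0>0$ on $Q$. Put $\tau=\varepsilon/(2C_1)$, and define $r$ by $r^{k(k+1)}=\tau/p_0$. Then $r<\rho$ for small $\varepsilon$. For $\alpha\in\mathbb R^m$ and $\theta\in[0,2\pi)$, let $Y_{\alpha,\theta}$ be a sign with

$$\mathbb E[Y_{\alpha,\theta}|X=x]=\frac{\tau h(x)\cos(\alpha^TL(x)+\theta)}{p(x)}.$$

The right side lies in $[-1,1]$. We have $|\mathbb EY_{\alpha,\theta}e^{i\gamma^TX}|\le\varepsilon/2$ for every $\gamma$, so $\mathrm{UFDM}(X,Y_{\alpha,\theta})\le\varepsilon$.

Average $e^{i\theta}\,\mathbb E[Y_{\alpha,\theta}e^{i\alpha^Tf(X)}]$ over uniform $\theta$ and over $\alpha\sim N(0,\sigma^2I_m)$. The result is

$$\frac\tau2\int h\,e^{-\sigma^2\|f-L\|^2/2}\longrightarrow\frac\tau2\int hF\qquad(\sigma\to\infty).$$

For some $\alpha$ and $\theta$, Equation (2) therefore gives

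$$\mathrm{UFDM}(f(X),Y_{\alpha,\theta})\ge\frac{\tau c_1}4\log^k(1/r)-\frac\varepsilon2.$$

For small $\varepsilon$, this is at least $c\,\varepsilon\log^k(1/\varepsilon)$. □
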